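\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}[Theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\Q}{\mathrm{Q}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ve}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[2]{\langle #1\rangle_{#2}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\title{Weighted Support Vector Machines for Additive Models:\\
Consistency and Dimension-Free Robustness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Support vector machines (SVMs) with additive kernels are known to be consistent if the regularization parameter tends to zero, and to have a bounded bias under contamination if it is fixed. We ask whether one computable estimator can be both consistent and robust, uniformly in the number $s$ of additive components. Ordinary SVMs cannot: a fraction $\ve$ of outliers can ruin a fraction of order $\min\{1,s\ve\}$ of the predictions of every risk consistent estimator in additive median regression.

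Our main result is that the factor $s$ disappears if the observations are reweighted by a polynomial-time procedure that looks only at the inputs. The weighted SVM satisfies an oracle inequality in which adversarial corruption costs $C\ve$, with $C$ independent of $s$, of the regularization parameter and of the resolution of the kernel. The same bound holds for the sum of the errors of all components. No moments of the output and no knowledge of $\ve$ are needed. The admissible designs include independent inputs and well-conditioned Gaussian copulas. For quantile regression with $\beta$-smooth components, the truncated squared error is of order $s\,n^{-2\beta/(2\beta+1)}+\ve$, which is minimax optimal jointly in $n$, $s$ and $\ve$.
\end{abstract}

\section{Introduction}

An additive model on $\cX=\cX_1\times\dots\times\cX_s$ uses only predictors of the form $f=f_1+\dots+f_s$, where $f_j$ depends on the $j$th coordinate. Such models are attractive when $s$ is large. Every component can be inspected separately, and the squared estimation error is only about $s$ times that of a problem with one component; see \citet{St85}, \citet{RWY12} and, for dependent designs, \citet{FGL26}.

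\citet{CH10} proposed to fit additive models by the support vector machine
\begin{equation}\label{svm}
 \arg\min_{f\in H}\ \frac1n\sum_{i=1}^n L(x_i,y_i,f(x_i))+\lambda\|f\|_H^2 ,
\end{equation}
where $L$ is a convex Lipschitz loss and $H$ is the reproducing kernel Hilbert space (RKHS) of a sum $k=k_1+\dots+k_s$ of kernels. Their aim was an estimator that is consistent and robust. They proved consistency for suitable $\lambda_n\to0$. They also bounded the bias caused by a fraction $\ve$ of gross errors by a multiple of $\ve\|k\|_\infty^2/\lambda$, which is $s\ve/\lambda$ for Gaussian kernels. This bound diverges along the sequences needed for consistency, and \citet{HC11} showed that such sequences also destroy qualitative robustness. The learning rates of \citet{CZ16} concern clean data.

We study what happens to the original aim when $\lambda$ is small and $s$ is large. Additivity turns out to create a vulnerability of its own. A cluster of outliers in a small cube distorts all $s$ components, and each distorted component spoils the predictions on a whole slab of $\cX$. As a result, consistent additive SVMs break down when $\ve$ is of order $1/s$ (Theorem~\ref{th:break}).

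The main goal of this paper is to show that this loss can be avoided without giving up statistical or computational efficiency. We insert weights into \eqref{svm} and use localized kernels with $p$ features in total. Theorem~\ref{th:main} states that the resulting estimator satisfies, with high probability,
\[
 \int\min\{1,(\hat f-f^*)^2\}\,d\P_\cX\ \le\ C\Bigl(\ve+\frac pn+\text{approximation error}\Bigr),
\]
even if an adversary replaces $\ve n$ observations after seeing the sample. The constant does not depend on $s$, $p$ or $\lambda$.

We know of no earlier polynomial-time estimator that attains the additive rate and tolerates a fixed fraction of outliers uniformly in $s$ and $p$. A local median on the whole of $\cX$ needs a sample size exponential in $s$. Robust spline methods \citep{BM21,MAM25} have been analysed for a fixed number of inputs. The minimax theory of contaminated regression \citep{Ga20,LN26} does not provide efficient algorithms for this problem.

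The closest work is that of \citet{PJL20} on linear regression. They first clean the inputs with the spectral filter of \citet{DKK19} and then compute a convex M-estimator. We use the same two steps, which go back in spirit to Mallows' weights \citep{HRRS86}. Their analysis, like that of \citet{KKM18}, requires $\E g^4\le C(\E g^2)^2$ for all $g$ in the model. This fails for nonparametric models: for the indicator of a cell of probability $1/m$, the constant is $m$.

Two arguments replace that condition. First, we test the optimality of $\hat f$ against a \emph{componentwise} truncation of its error. Truncated test functions are classical for elliptic equations with measure data \citep{BG89}. The difficulty here is that truncating the summands can change the sign of the sum; we show that this effect is of higher order, uniformly in $s$. Second, our filter is normalized by the weighted marginals of the corrupted data, so that the true marginals may be unknown and arbitrarily unbalanced.

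Section~\ref{sec:back} fixes the notation. The estimator and the results are in Section~\ref{sec:main}. Section~\ref{sec:ex} gives examples of designs, and Section~\ref{sec:disc} discusses limitations. The proofs are collected in the Appendix.

\section{Background on support vector machines and contamination}\label{sec:back}

Let $\cX_1,\dots,\cX_s$ be complete separable metric spaces, let $\cY\subset\R$ be closed, and let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent with distribution $\P$ on $\cX\times\cY$. A function on $\cX_j$ is also regarded as a function on $\cX$. We write $\E$ for the expectation under $\P$ and $\|\cdot\|$ for the norm of $L_2(\P_\cX)$, and we put
\[
 \cF=\{f_1+\dots+f_s:\ f_j\in\mathcal L_1(\P_{\cX_j})\}.
\]

For a loss $L$ we abbreviate $L(x,y,f(x))$ by $L(f)$. Following \citet{CVS09}, we use the shifted risk
\[
 \cR(f)=\cR_\P(f)=\E\bigl(L(f)-L(0)\bigr).
\]
For Lipschitz losses and integrable $f$ it is finite whatever the tails of $Y$ are. The leading example is the pinball loss $L_\tau(x,y,u)=(y-u)(\tau-\one\{y<u\})$ for the quantile level $\tau\in(0,1)$.

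Errors are measured by
\[
 d(f,g)=\bigl\|\min\{1,|f-g|\}\bigr\| .
\]
The distance $d_0(f,g)=\E\min\{1,|f-g|\}$ of \citet{CH10} satisfies $d^2\le d_0\le d$, so both metrize convergence in probability. Moreover, $d^2(f,g)$ bounds the proportion of inputs at which $|f-g|\ge1$. Some truncation is unavoidable if the target is not known to be bounded, because outliers can completely conceal it on a small set.

A data set $D=((x_1,y_1),\dots,(x_n,y_n))$ is an \emph{$\ve$-corruption} of the sample if $(x_i,y_i)\ne(X_i,Y_i)$ for at most $\ve n$ indices. The symbol $\sup_D$ denotes the supremum over all $\ve$-corruptions, and expectations of such suprema are outer expectations.

We recall the consistency theorem of \citet[Theorem~3]{CH10}. Suppose that each $k_j$ is bounded and continuous with an RKHS dense in $L_1(\P_{\cX_j})$, and that $\lambda_n\to0$ and $n\lambda_n^2\to\infty$. Then the risk of \eqref{svm} converges in probability to $\inf_\cF\cR_\P$. For Gaussian kernels this holds for every $\P$, including contaminated distributions.

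\section{Weighted support vector machines for additive models}\label{sec:main}

\subsection{Model and assumptions}

For each $j$, choose a partition $\cA_j$ of $\cX_j$ into $m_j$ non-empty Borel sets, called \emph{cells}. We identify a cell with the corresponding cylinder in $\cX$, write $\cA$ for the disjoint union of the $\cA_j$, and put $\pi_A=\P_\cX(A)$. For $A\in\cA_j$, choose a measurable feature map $\Psi_A:\cX_j\to\R^{q_A}$ which vanishes outside $A$, has linearly independent coordinates, and has first coordinate $\one_A$. Let
\[
 k_j(x,x')=\sum_{A\in\cA_j}\Psi_A(x)^\top\Psi_A(x'),\qquad k=k_1+\dots+k_s,\qquad p=\sum_{A\in\cA}q_A .
\]
The choice $\Psi_A=\one_A$ gives step functions and is available on every input space. Monomials give piecewise polynomials, and a single cell gives a parametric component. The RKHS $H$ of $k$ has dimension at most $p$ and consists of the functions
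\begin{equation}\label{rep}
 g=g_0+\sum_{j=1}^sg_j,\qquad g_0\in\R,\qquad g_j=\sum_{A\in\cA_j}g_A^\top\Psi_A .
\end{equation}
We leave the offset unpenalized, so the penalty is $\cE(g)=\min_{b\in\R}\|g-b\|_H^2$.

For a data set $D$, weights $w\in[0,1]^n$ and a function $F$ on $\cX\times\cY$, put $\av Fw=\frac1n\sum_iw_iF(x_i,y_i)$ and $|w|=\av1w$. Two quadratic forms in the coefficients $(g_A)\in\R^p$ are compared:
\[
 V_w(g)=\min_{b\in\R}\av{(g-b)^2}w,\qquad [g]_w^2=\sum_{A\in\cA}\av{\one_A}w\,|g_A|^2 .
\]
The first is the variance of the sum, while the second measures the components separately. Fix a threshold $\Lambda>0$.

\medskip\noindent\textbf{The weighted SVM.}
\begin{enumerate}
\item Start with $w=(1,\dots,1)$.
\item As long as there is a $g$ with $V_w(g)>\Lambda[g]_w^2$, put $\rho=(g-\av gw/|w|)^2$ and replace each $w_i$ by
\[
 w_i\Bigl(1-\frac{\rho(x_i)}{\max_{l:w_l>0}\rho(x_l)}\Bigr).
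\]
\item Let $\hat f=\hat f_D$ be any minimizer of $\av{L(f)}w+\lambda\cE(f)$ over $f\in H$.
\end{enumerate}

Every pass through step 2 sets at least one more weight to zero. The weights therefore require at most $n+1$ symmetric eigenvalue problems of size $p$. Step 3 is an ordinary SVM with case weights and an offset; for the pinball loss it is a convex quadratic program. Under (i) below a minimizer exists, because $\cE$ is coercive modulo constants and $L(x,y,\cdot)$ is minimal at $y$.

\medskip\noindent\textbf{Main assumptions.} {\itshape There are constants $K\ge1$ and $\alpha\in(0,1]$ such that the following hold.
\begin{enumerate}
\item[(i)] The loss $L:\cX\times\cY\times\R\to[0,\infty)$ is measurable, is convex and $1$-Lipschitz in its last argument, and satisfies $L(x,y,y)=0$.
\item[(ii)] For all cells $A$ and vectors $u$, we have $|\Psi_A|^2\le K$ and $\E(u^\top\Psi_A)^2\ge\pi_A|u|^2/K$.
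\item[(iii)] If $f_j:\cX_j\to\R$ are bounded and measurable with $\E f_j=0$, and $\sigma^2=\sum_j\|f_j\|^2$, then
\begin{align}
 \sigma^2/K\ \le\ \Bigl\|\sum_jf_j\Bigr\|^2&\le K\sigma^2,\label{D1}\\
 \Bigl\|\sum_{j\ne l}f_jf_l\Bigr\|&\le K\sigma^{1+\alpha}\quad\text{whenever }\sigma\le1\text{ and all }|f_j|\le1.\label{D2}
\end{align}
\item[(iv)] The target $f^*\in\mathcal L_1(\P_\cX)$ satisfies $d^2(f,f^*)\le K(\cR(f)-\cR(f^*))$ for all $f\in H$.
\end{enumerate}}

Assumption (ii) is void for step functions. For piecewise polynomials of fixed degree it holds if the marginal density varies by a bounded factor within each cell. No lower bound on $\pi_A$ is required. Condition \eqref{D1} is the usual absence of concurvity, and \eqref{D2} says that two components are rarely large together. Both are preserved under arbitrary transformations of the single inputs; examples follow in Section~\ref{sec:ex}. Assumption (iv) is a self-calibration inequality in the sense of \citet{SC11}.

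\subsection{Consistency}

Let $a(\lambda)=\inf_{f\in H}\{\cR(f)-\cR(f^*)+\lambda\cE(f)\}$ denote the approximation error. The following oracle inequality is our main result.

\begin{Theorem}[Oracle inequality]\label{th:main}
There is an absolute constant $\Lambda_0$ with the following property. Suppose that the main assumptions hold and that $\Lambda\ge\Lambda_0K^3$. For $\lambda>0$, $\ve\in[0,1]$ and $\delta\in(0,1)$, put
\[
 \xi=\ve+a(\lambda)+\frac{p+\log(6/\delta)}n .
\]
Then, with probability at least $1-\delta$, every $\ve$-corruption $D$ satisfies
\begin{equation}\label{main}
 d^2(\hat f_D,f^*)\le C\xi ,
\end{equation}
where $C$ depends only on $K$, $\alpha$ and $\Lambda$. If moreover $f^*=f_1^*+\dots+f_s^*$ with measurable components and $\xi\le1/C$, then on the same event
\begin{equation}\label{comp}
 \sum_{j=1}^s\ \inf_{b\in\R}d^2(\hat f_j-b,f_j^*)\le C\xi .
\end{equation}
\end{Theorem}

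An adversary can always conceal any one component on a set of probability about $\ve$. By \eqref{comp}, the damage to all $s$ components together is of no larger order, although every outlier enters all of them.

For quantile regression we replace (i) and (iv) by a more explicit condition.
\begin{enumerate}
\item[(Q)] {\itshape The loss is $L_\tau$, the function $f^*=f_1^*+\dots+f_s^*$ minimizes $\cR$ in $\cF$, and $\P(\cdot|x)$ has a density which is at least $4/K$ on $[f^*(x)-1,f^*(x)+1]$.}
\end{enumerate}
If the conditional quantile function belongs to $\cF$, it is such a minimizer. Otherwise $f^*$ is the best additive predictor, so the model need not be correct. Heteroscedastic Cauchy errors are allowed.

\begin{Theorem}[Consistency and asymptotic bias]\label{th:cons}
Assume (iii), (Q) and $\Lambda\ge\Lambda_0K^3$. Use step functions on partitions which are nested in $n$ and generate the Borel $\sigma$-algebras, with $p_n/n\to0$ and $\lambda_np_n\to0$. Then, for any corruption levels $\ve_n$, almost surely
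\[
 \limsup_{n\to\infty}\ \sup_Dd^2(\hat f_D,f^*)\ \le\ C\limsup_{n\to\infty}\ve_n ,
\]
with $C$ as in Theorem~\ref{th:main}. In particular, the weighted SVM is consistent in the presence of any $o(n)$ outliers.
\end{Theorem}

\subsection{Robustness}

We first show that the weights are needed. Let $L=L_{1/2}$, and let $\P$ be the distribution under which $X$ is uniform on $[0,1]^s$ and $Y$ is an independent standard Cauchy variable. Then $f^*=0$, and (iii) and (Q) hold with absolute constants.

\begin{Theorem}[Breakdown without weights]\label{th:break}
For this $\P$, every $\ve\in(0,1/2]$ and every $M\ge1$, there is a distribution $\Q=(1-\ve)\P+\ve\tilde\Q$ with the following property. If $f_n\in\cF$ are estimators with $\cR_\Q(f_n)\to\inf_\cF\cR_\Q$ in probability, then
\[
 \P_\cX\bigl(|f_n-f^*|>M\bigr)\ \ge\ \gamma-o_P(1).
\]
Here $\gamma=\gamma(s,\ve)\ge\frac12(1-e^{-s\ve/4})$, and $\gamma\to1$ as $s\ve\to\infty$.
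\end{Theorem}

The theorem covers the consistent SVMs of Section~\ref{sec:back}, and equally any spline or boosting method that is risk consistent under $\Q$. For fixed $\ve$ and large $s$, nearly all their predictions can be made arbitrarily wrong. On the same data, Theorem~\ref{th:cons} bounds the corresponding proportion for the weighted SVM by $C\ve$.

Next we show that no estimator improves on the weighted SVM by more than a constant. Let $\cX_j=[0,1]$ and $\beta>0$. Divide each $\cX_j$ into $m=2\lceil n^{1/(2\beta+1)}\rceil$ equal intervals, and let $\Psi_A=\one_A\,(1,u,\dots,u^{\lceil\beta\rceil-1})^\top$, where $u\in[0,1]$ is the relative position in $A$. Let $\mathcal P$ be the set of all $\P$ which satisfy (ii), (iii) and (Q), have conditional densities bounded by $K$, and have every $f_j^*$ in the unit ball of the H\"older space of order $\beta$. We take $K$ sufficiently large in terms of $\beta$ and $\tau$. For $\beta\le1$ the marginal distributions in $\mathcal P$ are unrestricted.

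\begin{Theorem}[Minimax rate]\label{th:rate}
For all $n,s\ge1$ and $\ve\in[0,1]$,
\[
 \inf_{\tilde f}\ \sup_{\P\in\mathcal P}\ \E\sup_Dd^2(\tilde f_D,f^*)\ \asymp\ \min\bigl\{1,\ s\,n^{-2\beta/(2\beta+1)}+\ve\bigr\},
\]
where the infimum is over all estimators and the constants depend only on $K,\alpha,\beta,\tau$. The upper bound is attained, for all $\ve$ at once, by the weighted SVM with $\Lambda=\Lambda_0K^3$ and any $\lambda\in(0,1/n]$.
\end{Theorem}

\section{Examples}\label{sec:ex}

\subsection{Designs satisfying the assumptions}

\begin{Proposition}\label{pr:ex}
Assumption (iii) holds in each of the following cases, with constants that do not depend on $s$.
\begin{enumerate}
\item[(a)] Any set of at most four coordinates of $X$ is independent. One can take $K=2$ and $\alpha=1$.
\item[(b)] $X=(T_1(U_1),\dots,T_s(U_s))$ with measurable maps $T_j$, where $U$ is a centred Gaussian vector with unit variances whose covariance matrix has its eigenvalues in $[1/\kappa,\kappa]$. One can take $K=K(\kappa)$ and $\alpha=1/(4\kappa-1)$.
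\item[(c)] $\P_\cX$ has a density with values in $[1/\kappa,\kappa]$ with respect to a distribution satisfying (iii) with constants $K'$ and $\alpha$. One can take $K=K(\kappa,K')$ and the same $\alpha$.
\end{enumerate}
\end{Proposition}

Case (b) includes mixed continuous and categorical inputs with arbitrarily rare categories. Cases (a) and (c) together contain the classical assumption of a design density bounded from above and below.

\subsection{A design violating the assumptions}

The following reduction indicates that \eqref{D2} cannot simply be dropped, and that ``four'' cannot be replaced by ``three'' in (a). The device of turning constraints into labelled data by random signs is that of \citet{DLS13}.

Let $s=2^\ell-1\ge7$, let $\cX_j=\{\pm1,\dots,\pm m\}$, and let $\chi$ be an unknown odd function from this set to $\{\pm1\}$. Index the coordinates by the non-empty sets $I\subset\{1,\dots,\ell\}$. With probability $1-1/s$, let $U_I=\prod_{i\in I}b_i$ for independent random signs $b_i$; otherwise let $U$ be uniform on $\{\pm1\}^s$. Given $U$, draw the coordinates $Z_I$ independently and uniformly from $\chi^{-1}(U_I)$. Finally put $X=\zeta Z$ with an independent random sign $\zeta$, and $f^*(x)=-\sum_I\chi(x_I)$.

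Products of one, two or three distinct coordinates of $\zeta U$ have mean zero. Hence any three coordinates of $X$ are independent, and \eqref{D1} holds with $K=1$. Since $\sum_I\prod_{i\in I}b_i=\prod_i(1+b_i)-1$, we have $f^*(X)=\zeta$ with probability at least $1-2/s$. From copies of $Z$ alone one can thus generate the data $(\zeta Z,\ \zeta+\text{Cauchy noise})$. With probability tending to one, they form a $(3/s)$-corruption of a sample from the additive model with median $f^*$.

An estimate with $d^2\le1/10$ predicts a new $\zeta$ with probability above $0.6$. If $Z$ were uniform on $\cX$, then $\zeta$ would be independent of $X$ and could not be predicted. A version of Theorem~\ref{th:main} without \eqref{D2} would therefore distinguish the two distributions of $Z$ in polynomial time from $O(m)$ samples. This is a noisy planted constraint satisfaction problem with a pairwise independent planting distribution. Such problems are conjectured to require $m^{3/2-o(1)}$ samples in polynomial time; see \citet{FPV18} for lower bounds against statistical query algorithms. The obstruction is conditional on this conjecture and is not used in any of our proofs.

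\section{Discussion}\label{sec:disc}

A Lipschitz loss and a bounded additive kernel do not suffice to make a consistent SVM robust when there are many components. The harmful observations need not be leverage points in the classical sense: in Theorem~\ref{th:break} they may lie at the centre of the design. They can be recognized because they make the variance of some additive function much larger than the variances of its components. Removing this excess restores an error of the optimal order.

Several limitations remain. The constants are not optimized, so the tolerated fraction of outliers, although independent of $s$, is far below $1/2$. The threshold $\Lambda$ requires an upper bound on $K$, and the partitions in Theorem~\ref{th:rate} depend on $\beta$. The proof uses that localized kernels permit truncation cell by cell, and it does not cover Gaussian kernels. The upper bound in \eqref{D1} excludes designs with a strong common factor. Finally, the lower bound of order $\ve$ in Theorem~\ref{th:rate} uses a marginal distribution with a region of low density. We do not claim that this term is optimal for the subclass with densities bounded from below.

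\appendix
\section*{Appendix: Proofs}

The letter $C$ denotes constants which may change from line to line and depend only on $K$, $\alpha$ and $\Lambda$, unless stated otherwise. Since $u^4\le\min\{1,u^2\}(u^2+u^4)$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{pz}
 \|f\|^4\le d^2(f,0)\,\bigl(\|f\|^2+\E f^4\bigr).
\end{equation}

Theorem~\ref{th:main} rests on two propositions. The first concerns componentwise truncation. Let $h=h_0+\sum_{j=1}^sh_j$ with $h_0\in\R$ and measurable $h_j:\cX_j\to\R$. Let $t\in(0,1]$, and let $\theta_j:\cX_j\to[0,t]$ be measurable functions such that $\phi_j=\theta_jh_j$ satisfies $|\phi_j|\le1$. With $B_j=\{\theta_j<t\}$, define
\begin{gather*}
 \phi=th_0+\sum_j\phi_j,\qquad N=\sum_j\one_{B_j},\qquad\phi^\circ=\phi-\sum_j\one_{B_j}\phi_j,\\
 G=\min\{2N,|\phi^\circ|\}+(|\phi^\circ|-2)_++(N-1)_+ .
\end{gather*}

\begin{Proposition}\label{pr:trunc}
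\begin{enumerate}
\item[(a)] At every point where $\phi\,(h-\phi)<0$, we have $|\phi|\le G$.
\item[(b)] Assume (iii). If $r=\|\phi\|\le1$ and $\sum_j\|\phi_j\|^2+\E N\le4K^3r^2$, then
\[
 \|N\|+\|\phi^\circ\|\le Cr,\qquad r^2\le Cd^2(\phi,0),\qquad\E G\le Cr^{2+\alpha}.
\]
\end{enumerate}
\end{Proposition}

\begin{proof}[Proof of Proposition~\ref{pr:trunc}]
(a) We have $h-\phi=(t^{-1}-1)\phi+t^{-1}\sum_j(t-\theta_j)h_j$. So a point with $\phi(h-\phi)<0$ lies in some $B_j$ with $\phi\phi_j\le0$. There $N\ge1$ and
\[
 |\phi|\le|\phi-\phi_j|\le|\phi^\circ|+N-1\le G .
\]

(b) Call $f=f_0+\sum_{j=1}^sf_j$ \emph{small} if $|f_j|\le C$ for $j\ge1$, $\sum_{j\ge1}\|f_j\|^2\le Cr^2$ and $|\E f|\le Cr$. By \eqref{D1}, small functions have norm at most $Cr$. We claim that small $f$ and $g$ satisfy
\begin{equation}\label{chaos}
 \Bigl\|fg-\sum_{j=1}^sf_jg_j\Bigr\|\le Cr^{1+\alpha}.
\end{equation}
By polarization it suffices to take $g=f$. With $\tilde f_j=f_j-\E f_j$,
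\[
 f^2-\sum_jf_j^2=\sum_{j\ne l}\tilde f_j\tilde f_l+2\sum_j(\E f-\E f_j)\tilde f_j+(\E f)^2-\sum_j(\E f_j)^2 .
\]
The first sum has norm at most $Cr^{1+\alpha}$ by \eqref{D2}, applied to $\tilde f_j/C$. The second has norm at most $Cr^2$ by \eqref{D1}, because $|\E f-\E f_j|\le Cr$. The two constants are at most $Cr^2$. This proves \eqref{chaos}.

Put $\phi_j^\circ=(1-\one_{B_j})\phi_j$. The functions $\phi$, $N$, $\phi^\circ$, $\sum_j\phi_j^2$ and $T=\sum_j(\phi_j^\circ)^2$ are small; for $\phi^\circ$ note that $|\E\phi^\circ|\le r+\E N$. This gives the first assertion. By \eqref{chaos}, $\|\phi^2\|\le\|\sum_j\phi_j^2\|+Cr^{1+\alpha}\le Cr$, and \eqref{pz} gives the second.

We bound the three terms of $G$ separately. Since $\one_{B_j}\phi_j^\circ=0$, inequality \eqref{chaos} yields $\|N\phi^\circ\|\le Cr^{1+\alpha}$ and $\|N^2-N\|\le Cr^{1+\alpha}$. As $N$ is integer valued,
\begin{gather*}
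 \E\min\{2N,|\phi^\circ|\}\le\|N\|\,\|N\phi^\circ\|\le Cr^{2+\alpha},\\
 \E(N-1)_+\le\|N^2-N\|^2\le Cr^{2+2\alpha}.
\end{gather*}
Suppose that $|\phi^\circ|>2$. If $T\le2$, then $(\phi^\circ)^2-T>2$. If $T>2$, then $T^2-\sum_j(\phi_j^\circ)^4\ge T^2-T>2$. By \eqref{chaos} and Chebyshev's inequality, both events have probability at most $Cr^{2+2\alpha}$. Hence
\[
 \E(|\phi^\circ|-2)_+\le\|\phi^\circ\|\,\P_\cX(|\phi^\circ|>2)^{1/2}\le Cr^{2+\alpha}.\qedhere
\]
\end{proof}

The second proposition describes the weights. By a \emph{contraction} we mean a measurable $\omega:\cX\times\cY\times\R\to\R$ which is $1$-Lipschitz in its last argument and satisfies $\omega(x,y,0)=0$. We write $\omega(g)$ for $\omega(x,y,g(x))$.

\begin{Proposition}\label{pr:weights}
Assume (ii), (iii) and $\Lambda\ge\Lambda_0K^3$, where $\Lambda_0=96\cdot108$. Let $R>0$, let $\omega_1,\dots,\omega_4$ be contractions, and let $\ve+p/n\le\xi\le1/(48\cdot109K)$. With probability at least $1-6e^{-n\xi}$, the following holds for every $\ve$-corruption. The final weights can be written as $w=v+z$ with $v,z\ge0$ and $|z|\le C\xi$, and for all $g$ of the form \eqref{rep},
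\begin{align}
 \av{g^2}w&\le C\bigl([g]_w^2+\|g\|^2\bigr),\label{w1}\\
 \bigl|\av{\omega_l(g)}v-\E\omega_l(g)\bigr|&\le CR\sqrt\xi\qquad\text{if }\|g\|\le R,\ l=1,\dots,4.\label{w2}
\end{align}
\end{Proposition}

The duality and Gaussian rounding in Step 2 below follow ideas of \citet{DL22} and \citet{DKP20}. The comparison of removed masses in Step 3 is the standard analysis of the weighted filter \citep{DK23}. We combine it with a pruning argument, reminiscent of expander pruning \citep{SW19}, because the normalization $[g]_w$ shrinks together with the weights. A filter with a data-dependent normalization also appears in \citet{DKK19}, for binary product distributions.

\begin{proof}[Proof of Proposition~\ref{pr:weights}]
Let $\P_n$ be the empirical distribution of the uncorrupted sample. As $H$ is finite dimensional, almost surely every $g\in H$ with $\|g\|=0$ vanishes at all $X_i$.

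\emph{Step 1: the good event.} Let $\omega$ be a contraction, let $M=R/\sqrt\xi$, and let $g^M$ denote $g$ clipped to $[-M,M]$. Put
\[
 W=\sup\bigl\{|(\P_n-\P)\,\omega(g^M)|:\ g\in H,\ \|g\|\le R\bigr\}.
\]
Symmetrization and the contraction principle \citep[Theorem~4.12]{LT91} give $\E W\le4R\sqrt{p/n}$. The functions $\omega(g^M)$ are bounded by $M$ and have second moments at most $R^2$. Hence the inequality of \citet{Bo02} shows that, with probability at least $1-e^{-n\xi}$,
\begin{equation}\label{tal}
 W\le2\,\E W+R\sqrt{2\xi}+3M\xi\le13R\sqrt\xi .
\end{equation}
We require \eqref{tal} for $\omega_1,\dots,\omega_4$. We also require it for the contraction $\min\{1,u^2\}/2$ with radius $\sqrt\xi$ in place of $R$. This gives $\P_n\min\{1,g^2\}\le27\xi$ for $\|g\|^2\le\xi$. Since $\min\{1,b^2u^2\}\le b^2\min\{1,u^2\}$ for $b\ge1$, it follows that
\begin{equation}\label{rank1}
 \P_n\min\{1,g^2\}\le27\,(\xi+\|g\|^2)\qquad\text{for all }g\in H.
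\end{equation}
Finally we require
\begin{equation}\label{unions}
 \P_n\Bigl(\bigcup_{A\in\cB}A\Bigr)\ge\frac12\,\P_\cX\Bigl(\bigcup_{A\in\cB}A\Bigr)-2\xi\qquad\text{for all }\cB\subset\cA .
\end{equation}
A binomial variable $B$ satisfies $\E e^{-B}\le e^{-\E B/2}$. So \eqref{unions} fails with probability at most $2^pe^{-2n\xi}\le e^{-n\xi}$. The rest of the proof takes place on the intersection of these six events.

\emph{Step 2: weights for the uncorrupted sample.} We show that there is $v^0\in[0,1]^n$ with
\begin{equation}\label{v0}
 |v^0|\ge1-108\,\xi,\qquad\frac1n\sum_iv_i^0g(X_i)^2\le108\,\|g\|^2\quad\text{for all }g\in H.
\end{equation}
Let $\zeta_i$ be the vector of values at $X_i$ of an $L_2(\P_\cX)$-orthonormal basis of $H$ modulo null functions. The second condition means $\frac1n\sum_iv_i^0\zeta_i\zeta_i^\top\preceq108\,I$, and it is strictly feasible. By semidefinite duality, the maximum of $|v^0|$ under this constraint equals
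\[
 \inf_{\Gamma\succeq0}\Bigl\{1+108\tr\Gamma-\frac1n\sum_i\min\{1,\zeta_i^\top\Gamma\zeta_i\}\Bigr\}.
\]
Let $g$ have $N(0,\Gamma)$ coordinates in this basis. A standard normal variable exceeds $1$ in modulus with probability more than $1/4$. So the mean of $\min\{1,g(X_i)^2\}$ over $g$ is at least $\frac14\min\{1,\zeta_i^\top\Gamma\zeta_i\}$. Averaging \eqref{rank1} over $g$ shows that the expression in braces is at least $1-108\xi$. This proves \eqref{v0}.

\emph{Step 3: the algorithm removes little of $v^0$.} Put $\xi_1=109\xi\le1/(48K)$. For the analysis we maintain weights $v\le w$, their complement $z=w-v$, and a family $\cB$ of cells with $\mu=\sum_{A\in\cB}\pi_A$. Initially $\cB$ is empty, $v_i=v_i^0$ for the unchanged observations, and $v_i=0$ for the others. Two operations act on $v$.
\begin{itemize}
\item \emph{Pruning.} If $0<\av{\one_A}v<\pi_A/(24K)$ for a cell $A$, set $v_i=0$ for all $x_i\in A$ and add $A$ to $\cB$. This does not change $w$. We prune as long as possible before each pass of the algorithm.
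\item \emph{Filtering.} When the algorithm multiplies $w_i$ by a factor, multiply $v_i$ by the same factor.
\end{itemize}
We claim that at all times
\begin{equation}\label{inv}
 1-|v|+|z|\le2\xi_1+\frac\mu{12K},\qquad\mu\le48K\xi_1 .
\end{equation}
This is true initially. It implies $1-|v|+|z|\le6\xi_1\le1/8$.

A pruning step moves mass at most $\pi_A/(24K)$ from $v$ to $z$, so it preserves the first inequality. After the step, $\mu\le48K\xi_1+1\le2$. The function $\sum_{A\in\cB}\one_A$ has mean $\mu$ and, by \eqref{D1}, variance at most $K\mu$. By Cauchy--Schwarz, the union of $\cB$ has probability at least $\mu/(\mu+K)\ge\mu/(3K)$. Every index with $X_i$ in this union has $v_i=0$. Hence \eqref{unions} gives
\[
 \frac\mu{3K}\le2(1-|v|)+4\xi\le8\xi_1+\frac\mu{6K},
\]
which is the second inequality.

Now consider a filtering step with $V_w(g)>\Lambda[g]_w^2$. Obtain $g'$ from $g$ by setting $g_A=0$ whenever $\av{\one_A}v=0$. Then $g'(x_i)=g(x_i)$ whenever $v_i>0$. Since no further pruning is possible, the other cells satisfy $\pi_A\le24K\av{\one_A}w$. By \eqref{v0}, \eqref{D1} and (ii),
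\[
 V_v(g)\le108\Var g'\le108K^2\sum_A\pi_A|g_A'|^2\le108\cdot24K^3[g]_w^2\le\tfrac14V_w(g).
\]
Let $\bar g=\av gw/|w|$. Because $\av{g-\bar g}v=-\av{g-\bar g}z$, we get
\[
 \av\rho v=V_v(g)+\frac{\av{g-\bar g}z^2}{|v|}\le\Bigl(\frac14+\frac{|z|}{|v|}\Bigr)V_w(g)\le\frac12\av\rho w .
\]
Thus $\av\rho v\le\av\rho z$, and the step reduces $|z|$ at least as much as $|v|$. This proves \eqref{inv}.

\emph{Step 4: conclusion.} At the end we have $V_w(g)\le\Lambda[g]_w^2$ for all $g$. Moreover
\[
 \av{g^2}w=V_w(g)+|w|\bar g^2,\qquad|v|\bar g^2\le2\av{g^2}v+2V_w(g).
\]
Together with \eqref{v0} and $|v|\ge7/8$, this gives \eqref{w1}.

For \eqref{w2}, note that $|\omega_l(g)-\omega_l(g^M)|\le g^2/M$. By \eqref{v0}, clipping therefore changes $\av{\omega_l(g)}v$ and $\E\omega_l(g)$ by at most $108R^2/M=108R\sqrt\xi$. Since $v$ is supported on unchanged observations,
\[
 \bigl|\av{\omega_l(g^M)}v-\P_n\omega_l(g^M)\bigr|\le M(1-|v|)\le CR\sqrt\xi .
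\]
Now \eqref{w2} follows from \eqref{tal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Put $r=C_1\sqrt\xi$, where $C_1\ge1$ is chosen in Step 4. The constants $C$ in Steps 1--3 do not depend on $C_1$. Since $d\le1$, we may assume that $\xi$ is below a constant of our choice, so that $r\le1$ and Proposition~\ref{pr:weights} is applicable. Fix a non-random $\bar f\in H$ with
\begin{equation}\label{fbar}
 \cR(\bar f)-\cR(f^*)+\lambda\cE(\bar f)\le\xi .
\end{equation}
By (iv), $d^2(\bar f,f^*)\le K\xi$. We work on the event of Proposition~\ref{pr:weights} for the contractions
\[
 |u|,\qquad(|u|-1)_+,\qquad(|u|-2)_+,\qquad L(\bar f+u)-L(\bar f),
\]
and for the radius $R=Cr$ specified in Step 1. Fix an $\ve$-corruption.

\emph{Step 1: truncation of the error.} Write $h=\hat f-\bar f$ in the form \eqref{rep}, and let $h_{A,1}$ be the first coordinate of $h_A$. By moving constants into $h_0$, we arrange that $\sum_{A\in\cA_j}h_{A,1}\one_A$ has median zero under $\P_\cX$ for every $j$. For $t\in(0,1]$, let $\theta_j$ take the value
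\[
 \theta_A=\min\{t,\ K^{-1/2}/|h_A|\}
\]
on $A\in\cA_j$, and define $\phi=\phi^{(t)}$, $N$, $\phi^\circ$ and $G$ as before Proposition~\ref{pr:trunc}. The coefficients $\phi_A=\theta_Ah_A$ satisfy $|\phi_A|^2\le1/K$, with equality if $\theta_A<t$. In particular $|\phi_j|\le1$. Put $S=\sum_A|\phi_A|^2\one_A$. The functions $\phi$, $N$, $\phi^\circ$ and $S$ belong to $H$.

A random variable $U$ with median zero satisfies $\E U^2\le2\Var U$. This applies to $\sum_{A\in\cA_j}\phi_{A,1}\one_A$, because $\theta_A>0$. With $b=\E\phi_j$ and the first unit vector $e_1$, assumption (ii) therefore gives
\[
 \Var\phi_j\ge\frac1K\sum_{A\in\cA_j}\pi_A|\phi_A-be_1|^2\ge\frac1{2K}\sum_{A\in\cA_j}\pi_A|\phi_A|^2 .
\]
Summing and using \eqref{D1}, we obtain $\E S\le2K^2\|\phi\|^2$. Since $\sum_j\phi_j^2\le KS$ and $N\le KS$,
\begin{equation}\label{hyp}
 \sum_j\|\phi_j\|^2+\E N\le4K^3\|\phi\|^2\qquad\text{for every }t.
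\end{equation}

Suppose, for a contradiction, that $\|\phi^{(t)}\|=r$ for some $t\in(0,1]$, and fix this $t$. Proposition~\ref{pr:trunc}(b) applies, and \eqref{D1} gives $\|S\|^2\le(\E S)^2+K\E S\le Cr^2$. So the functions $\phi$, $\phi^\circ$, $N$, $\phi^\circ\pm2N$ and $S$ have norms at most $R=Cr$, with a non-random constant.

\emph{Step 2: the remaining outliers.} Let $\bar S=\av Sw=[\phi]_w^2$. The coefficients of $S$ are $|\phi_A|^2e_1$, so $[S]_w^2\le\bar S$. By \eqref{w2}, $\av Sv\le\E S+Cr\sqrt\xi\le Cr^2$. Together with \eqref{w1} this gives
\[
 \bar S\le\av Sv+\sqrt{|z|\,\av{S^2}w}\le Cr^2+C\sqrt{\xi(\bar S+r^2)} .
\]
As $\xi\le r^2$, it follows that $\bar S\le Cr^2$. A second use of \eqref{w1} yields $\av{\phi^2}w\le Cr^2$, and hence
\begin{equation}\label{out}
 \av{|\phi|}z\le\sqrt{|z|\,\av{\phi^2}w}\le Cr\sqrt\xi .
\end{equation}

\emph{Step 3: a risk bound for $\bar f+\phi$.} Two representations \eqref{rep} of one function differ only by constants moved between $g_0,\dots,g_s$. Minimizing $\sum_A|g_A|^2$ over these constants shows that $\cE$ is the quadratic form of
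\[
 \cE(f,g)=\sum_{j=1}^s\Bigl(\sum_{A\in\cA_j}f_A^\top g_A-\frac1{m_j}\sum_{A\in\cA_j}f_{A,1}\sum_{A\in\cA_j}g_{A,1}\Bigr).
\]
The vectors $\phi_A$ and $h_A-\phi_A$ are non-negative multiples of $h_A$. Since $t\le1$, both lengths are non-decreasing functions of $|h_A|$. By Chebyshev's sum inequality, for every $j$,
\[
 \sum_{A\in\cA_j}\phi_A^\top(h_A-\phi_A)\ge\frac1{m_j}\sum_{A\in\cA_j}|\phi_A|\sum_{A\in\cA_j}|h_A-\phi_A| .
\]
Thus $\cE(\phi,h-\phi)\ge0$, and
\[
 \cE(\hat f-\phi)-\cE(\hat f)=\cE(\bar f)-\cE(\bar f+\phi)-2\cE(\phi,h-\phi)\le\cE(\bar f).
\]
Comparing the minimizer $\hat f$ with $\hat f-\phi$, we get
\begin{equation}\label{opt}
 \av{L(\hat f)-L(\hat f-\phi)}w\le\lambda\cE(\bar f).
\end{equation}

Next we have, at every point $(x,y)$,
\begin{equation}\label{swap}
 L(\hat f)-L(\hat f-\phi)\ge L(\bar f+\phi)-L(\bar f)-2G .
\end{equation}
Indeed, $\hat f-\phi=\bar f+(h-\phi)$. If $\phi(h-\phi)\ge0$, then \eqref{swap} holds even without the last term, by the monotonicity of the increments of a convex function. Otherwise both differences are at most $|\phi|\le G$ in modulus, by Proposition~\ref{pr:trunc}(a).

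In \eqref{opt}, use \eqref{swap} for the weights $v$ and the Lipschitz property for the weights $z$. This gives
\begin{equation}\label{basic}
 \av{L(\bar f+\phi)-L(\bar f)}v\le\lambda\cE(\bar f)+2\av Gv+\av{|\phi|}z .
\end{equation}
Because
\[
 \min\{2N,|\phi^\circ|\}=2|N|+|\phi^\circ|-\tfrac12|\phi^\circ+2N|-\tfrac12|\phi^\circ-2N|,
\]
inequality \eqref{w2} applies to every term of $G$. Hence $\av Gv\le\E G+Cr\sqrt\xi\le C(r^{2+\alpha}+r\sqrt\xi)$. It also applies to the left-hand side of \eqref{basic}. With \eqref{fbar} and \eqref{out} we conclude that
\[
 \cR(\bar f+\phi)-\cR(f^*)\le C\bigl(r\sqrt\xi+r^{2+\alpha}\bigr).
\]

\emph{Step 4: conclusion.} By Proposition~\ref{pr:trunc}(b), the triangle inequality and (iv),
\[
 r^2\le Cd^2(\bar f+\phi,\bar f)\le C\bigl(d^2(\bar f+\phi,f^*)+d^2(\bar f,f^*)\bigr)\le C_2\bigl(r\sqrt\xi+r^{2+\alpha}\bigr),
\]
where $C_2\ge1$ does not depend on $C_1$. Take $C_1=4C_2$, and let $\xi$ be so small that $C_2r^\alpha\le1/4$. Then $r^2\le r^2/2$, a contradiction.

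The map $t\mapsto\|\phi^{(t)}\|$ is continuous, tends to zero as $t\to0$, and does not take the value $r$. Hence $\|\phi^{(1)}\|<r$. For $t=1$ we have $h=\phi$ on $\{N=0\}$, so \eqref{hyp} gives
\[
 d^2(\hat f,\bar f)\le\|\phi^{(1)}\|^2+\E N\le Cr^2 .
\]
Together with $d^2(\bar f,f^*)\le K\xi$, this proves \eqref{main}.

\emph{Step 5: the components.} Now let $h=\hat f-f^*=h_0+\sum_jh_j$, where $h_j$ is $\hat f_j-f_j^*$ minus one of its medians. Define $\phi^{(t)}$ with $\theta_j=\min\{t,1/|h_j|\}$. Each $\phi_j$ has median zero, so
\[
 \E N\le\sum_j\|\phi_j\|^2\le2\sum_j\Var\phi_j\le2K\|\phi\|^2 .
\]
Where $\phi(h-\phi)\ge0$ we have $|\phi|\le|h|$, and elsewhere $\min\{1,\phi^2\}\le G$. If $\|\phi\|\le1$, Proposition~\ref{pr:trunc} therefore gives
\[
 \|\phi\|^2\le Cd^2(\phi,0)\le Cd^2(h,0)+C\|\phi\|^{2+\alpha}.
\]
So there are constants $r_0>0$ and $C_3$ such that $\|\phi^{(t)}\|\le r_0$ implies $\|\phi^{(t)}\|\le C_3d(h,0)$. By \eqref{main}, $C_3d(h,0)<r_0$ if $\xi$ is small. Continuity in $t$ then gives $\|\phi^{(1)}\|\le C_3d(h,0)$. Finally,
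\[
 \sum_jd^2(h_j,0)=\sum_j\|\phi_j^{(1)}\|^2\le2K\|\phi^{(1)}\|^2\le C\xi ,
\]
which proves \eqref{comp}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:cons}]
We first show that (Q) implies (iv). Let $c_x(u)$ be the shifted conditional risk of the prediction $f^*(x)+u$. Its second derivative is the conditional density at $f^*(x)+u$. The expression $c_x(u)+c_x(0)-2c_x(u/2)$ does not decrease as $u$ moves away from zero, and it is at least $u^2/K$ for $|u|\le1$. Since $f^*$ is a minimizer, every $f\in\cF$ satisfies
\begin{equation}\label{mid}
 \cR(f)-\cR(f^*)\ge\cR(f)+\cR(f^*)-2\cR\bigl(\tfrac12(f+f^*)\bigr)\ge d^2(f,f^*)/K .
\end{equation}

By martingale convergence, $f^*$ is approximated in $L_1(\P_\cX)$ by additive step functions $f$ on the given partitions. Each such $f$ lies in $H$ for large $n$ and satisfies $\lambda_n\cE(f)=O(\lambda_np_n)\to0$. As $\cR$ is Lipschitz in $L_1(\P_\cX)$, we get $a(\lambda_n)\to0$. Apply Theorem~\ref{th:main} with $\delta=n^{-2}$ and the Borel--Cantelli lemma.
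\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:break}]
Let $I\subset[0,1]$ be an interval of length $\ve/8$, and let $T=8Ms$. Under $\tilde\Q$, let $X$ be uniform on $I^s$ and $Y=T$. The class $\cF$ is the same for $\P$ and $\Q$. Up to an additive constant, $2\cR_\Q(f)$ equals
\[
 J(f)=(1-\ve)\,\E\Delta(f)+\ve\,\E_{\tilde\Q}|T-f|,\qquad\Delta(u)=\E\bigl(|Y-u|-|Y|\bigr).
\]
Here $\Delta'(u)=\frac2\pi\arctan u$. So $\Delta$ is non-negative and strictly convex, and $(|u|-1)/2\le\Delta(u)\le|u|$.

Let $N$ be the number of coordinates in $I$. Under $\P$ it is binomial with parameters $s$ and $\ve/8$, and $\tilde\Q_\cX=\P_\cX(\cdot\,|N=s)$. For $f\in\cF$, the function $\E(f|N)$ is affine in $N$, and $J(\E(f|N))\le J(f)$ by Jensen's inequality. By coercivity in two dimensions, $J$ therefore has a minimizer over $\cF$ of the form $f_\infty=b_0+b_1N$. From $J(f_\infty)\le J(TN/s)\le T\ve/8$ we obtain
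\[
 b_0+b_1s\ge\tfrac78T=7Ms,\qquad\E|f_\infty|\le1+\tfrac14T\le3Ms .
\]
If $|b_1|\le2M$, the first inequality would give $f_\infty\ge5Ms$ everywhere, contradicting the second. Hence $|b_1|>2M$, and $|f_\infty|\le M$ holds for at most one value of $N$. Thus
\[
 \P_\cX(|f_\infty|>M)\ge\gamma:=1-\max_l\P_\cX(N=l).
\]
Either parity of $N$ has probability at most $\frac12(1+(1-\ve/4)^s)$, which gives the lower bound on $\gamma$. The central limit theorem gives $\gamma\to1$ as $s\ve\to\infty$.

As in \eqref{mid},
\[
 J(f)-J(f_\infty)\ge\tfrac12\,\E\bigl[\Delta(f)+\Delta(f_\infty)-2\Delta\bigl(\tfrac12(f+f_\infty)\bigr)\bigr].
\]
The bracket increases strictly as $f$ moves away from $f_\infty$, and $f_\infty$ takes finitely many values. So $J(f_n)\to J(f_\infty)$ implies $d(f_n,f_\infty)\to0$, both in probability. The assertion follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rate}]
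In this proof the positive constants $c$ and $C$ may also depend on $\beta$ and $\tau$.

\emph{Upper bound.} Replace each $f_j^*$ on each cell by its Taylor polynomial, and add a constant so that the resulting $f\in H$ satisfies $\E(f-f^*)=0$. Each component is approximated within $Cm^{-\beta}$, so \eqref{D1} gives $\|f-f^*\|^2\le Csm^{-2\beta}$. Since $f^*$ is a minimizer and $c_x''\le K$,
\[
 \cR(f)-\cR(f^*)\le\cR(f)+\cR(2f^*-f)-2\cR(f^*)\le K\|f-f^*\|^2 .
\]
The coefficients $f_A$ are bounded, so $\lambda\cE(f)\le Csm/n$. Also $p\le Csm$. Assumption (iv) holds by \eqref{mid}. Integrating the tail bound of Theorem~\ref{th:main} gives the upper bound.

\emph{Lower bound.} We use independent coordinates and Gaussian noise of unit variance, shifted to have $\tau$-quantile zero. Let $\psi\ne0$ be smooth, supported in $(0,1/2)$, and of integral zero. We scale $\psi$ so that, for all $m'\ge1$ and $b\in\{0,1\}^{m'}$, the function
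\begin{equation}\label{bumps}
 u\mapsto(m')^{-\beta}\sum_{l=0}^{m'-1}b_l\,\psi(m'u-l)
\end{equation}
lies in the H\"older unit ball. All distributions below belong to $\mathcal P$, by Proposition~\ref{pr:ex}(a) and because their marginal densities are constant on the cells.

First let $X$ be uniform, let every component have the form \eqref{bumps} with $m'=\lceil C_4n^{1/(2\beta+1)}\rceil$, and put $\eta^2=s(m')^{-2\beta}$. The Varshamov--Gilbert bound provides at least $2^{sm'/8}$ such additive functions whose pairwise differences $h$ satisfy $c\eta^2\le\|h\|^2\le C\eta^2$. Each $h$ is a sum of $s$ independent centred terms bounded by $C(m')^{-\beta}$, so $\E h^4\le C\eta^4$. By \eqref{pz}, $d^2(h,0)\ge c\min\{1,\eta^2\}$. The Kullback--Leibler divergences between the samples are at most $Cn\eta^2$, which is an arbitrarily small multiple of $sm'$ if $C_4$ is large. Fano's method \citep[Theorem~2.5]{Ts09} gives the lower bound $c\min\{1,sn^{-2\beta/(2\beta+1)}\}$, already without corruption.

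Next let the first coordinate have density $\ve$ on $[0,1/2)$ and $2-\ve$ on $[1/2,1]$, and let the others be uniform. Compare the target $0$ with the target $\psi$, applied to the first coordinate. Then $d^2(0,\psi)\ge c\ve$. Generate both samples from the same inputs and noise. They differ in at most $\ve n/2$ observations on average. So, with probability at least $1/2$, the first sample is an $\ve$-corruption of both. On this event the two squared errors of any estimator on that data set sum to at least $d^2(0,\psi)/2$. This gives the lower bound $c\ve$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:ex}]
(a) Here $\|\sum_jf_j\|^2=\sigma^2$ and $\|\sum_{j\ne l}f_jf_l\|^2=2\sum_{j\ne l}\|f_j\|^2\|f_l\|^2\le2\sigma^4$.

(b) Constants now depend on $\kappa$, and we regard $f_j$ as a function of $U_j$. For a Gaussian vector, \citet[Corollary~1]{GZ19} show that $\Var\sum_jf_j$ divided by $\sum_j\Var f_j$ lies between the extreme eigenvalues of the correlation matrix. This is \eqref{D1}.

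For \eqref{D2}, write $U=Z+\sqrt\eta\,Z'$ with $\eta=1/(2\kappa)$, where $Z$ is centred Gaussian and $Z'$ is an independent standard Gaussian vector. Put
\[
 e_j=\E(f_j|Z),\quad\tilde f_j=f_j-e_j,\quad q_j=\E(f_j^2|Z),\quad e=\sum_je_j,\quad q=\sum_jq_j .
\]
The functions $e_j$ and $q_j$ depend only on $Z_j$, and $e_j^2\le q_j$. We have
\[
 \sum_{j\ne l}f_jf_l=\sum_{j\ne l}\tilde f_j\tilde f_l+2\sum_j\tilde f_j(e-e_j)+e^2-\sum_je_j^2 .
\]
Given $Z$, the $\tilde f_j$ are independent and centred with variances at most $q_j$. So the second moment of this expression is at most $C(\E q^2+\E e^4)$.

Gaussian integration by parts gives $e_j'=\E(f_jZ_j'|Z)/\sqrt\eta$, and hence $|\nabla e|^2\le q/\eta$. The Gaussian Poincar\'e inequality, applied to $e^2$, yields
\[
 \E e^4\le(\E e^2)^2+C\,\E(e^2q)\le C\sigma^4+C\sqrt{\E e^4\,\E q^2}.
\]
Thus $\E e^4\le C(\sigma^4+\E q^2)$. The result of Guo and Zhang, applied to $Z$, gives $\E q^2\le\sigma^4+C\sum_j\E q_j^2$.

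The squared correlation of $U_j$ and $Z_j$ is $1-\eta$. By the hypercontractivity theorem of \citet{Ne73}, conditional expectation given $Z_j$ is therefore a contraction from $L_{2-\eta}$ to $L_2$ on functions of $U_j$. As $|f_j|\le1$ and $2/(2-\eta)=1+\alpha$,
\[
 \E q_j^2\le\bigl(\E|f_j|^{2(2-\eta)}\bigr)^{2/(2-\eta)}\le\|f_j\|^{2+2\alpha}.
\]
Summing over $j$ gives $\E q^2\le C\sigma^{2+2\alpha}$, and \eqref{D2} follows.

(c) Variances under the two distributions differ by at most a factor $\kappa$, which gives \eqref{D1}. Let $f_j$ be as in \eqref{D2}. Under the reference distribution, $\sum_j\|f_j\|^2$ and $\|\sum_jf_j\|^2$ are at most $C\sigma^2$. So $\sum_jf_j$ is small there, with $r=\sigma$. Apply \eqref{chaos} under the reference distribution and change the measure back.
\end{proof}

\end{document}
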